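# Short Proofs for Denumerable Nonhomogeneous Markov Decision Processes with Summable Coefficients of Ergodicity

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bean, Lasserre and Smith proved that accumulation points of finite horizon optima are average optimal when rewards are bounded, the coefficients of ergodicity from stage $k$ onward have sum $o(k)$ uniformly over strategies, and each state has finitely many actions and successors. We prove this by one chain of inequalities, using neither finiteness condition. For finite action sets and a unique limiting best first action, the same chain and an envelope argument also prove their stopping rule, with its original threshold.

---

Average reward problems are usually solved through an optimality equation. For homogeneous processes this equation is closely tied to contraction in the span seminorm, as in Federgruen, Schweitzer and Tijms [1978]. Guo, Huang and Zhang [2024] solve a nonhomogeneous version by a fixed point theorem. Stettner [2025] does so by multiplying one-step coefficients of ergodicity.

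A second line of work starts from finite horizon optima. Hopp, Bean and Smith [1987] studied their accumulation points, now called algorithmic optima, for finite state spaces. The principal result of Bean, Lasserre and Smith [1989], their Theorem 5, is that algorithmic optima are average optimal on a denumerable state space, under Assumptions (1) through (4) below. Their Theorem 12 gives a test that identifies the first decision, under an additional uniqueness assumption. We refer to that report as BLS. Later, Wachs, Schochetman and Smith [2011] obtained average optimality from efficiency and reachability in a deterministic problem whose states are distributions.

The shortest earlier proof of Theorem 5 that we know is the one in BLS. It splices a competing strategy onto the tail of a finite horizon optimum. It then uses finite reachability to match transition matrices with those of the limit strategy, expands a difference of matrix products, and estimates each term by a three-matrix lemma whose proof is omitted. We keep the splice, which is their idea, and show that the matrix comparison is unnecessary. Whatever happens before the splice, the expected reward after it lies between the infimum and the supremum of one vector. The distance between these two numbers is bounded directly from the definition of the coefficient of ergodicity.

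The same observation shortens the proof of the stopping rule. BLS call that result the main theorem of their third section, so we prove it too. In place of their recursion on four optimality relations, we introduce the later rewards gradually and integrate. This uses the envelope formula (see Milgrom and Segal [2002]). Bounding the contraction of a nonlinear map by that of its derivatives is also a known device; see Nussbaum [1994] and Gaubert and Qu [2013].

Section 1 describes the model. Section 2 proves average optimality. Section 3, which is not needed for that proof, treats the stopping rule. Section 4 reviews what has been simplified.

## 1. Problem Statement

### 1.1 Notation

The stages are $k=0,1,\ldots$ and the states are $i=1,2,\ldots$. A *strategy* $x$ selects an action $x_k^i$ from a given nonempty set for each pair $(k,i)$. The set $X$ consists of all such selections. The *policy* $x_k=(x_k^i)_i$ determines a reward vector $R_k(x_k)$ and a stochastic matrix $P_k(x_k)=(p_k^{ij}(x_k))$. Row $i$ of each depends only on $x_k^i$. Throughout, rewards are bounded in absolute value by $\bar R<\infty$.

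Put $T_k^n(x)=P_k(x_k)\cdots P_{n-1}(x_{n-1})$, with $T_k^k(x)=I$. The expected reward from stage $k$ up to horizon $N$ is the vector

$$V_k(x;N)=\sum_{n=k}^{N-1}T_k^n(x)R_n(x_n),$$

whose entry $V_k^i(x;N)$ corresponds to starting in state $i$. Splitting the sum for $V_0$ at stage $k\le N$ gives

$$V_0(x;N)=V_0(x;k)+T_0^k(x)V_k(x;N). \tag{1.1}$$

A discount factor $0\le\alpha\le1$ is covered by replacing $R_n$ with $\alpha^nR_n$.

A strategy $x^*$ is *average optimal* if, for all $x\in X$ and all $i$,

$$\liminf_{k\to\infty}\frac{V_0^i(x^*;k)}{k}\ \ge\ \liminf_{k\to\infty}\frac{V_0^i(x;k)}{k}.$$

### 1.2 Algorithmic Optimality

We write $x(m)\to x$ if, for each $(k,i)$, we have $x_k^i(m)=x_k^i$ for all large $m$. This is convergence in the metric of BLS. Let $x^*(N)$ denote a strategy that maximizes every entry of $V_0(\,\cdot\,;N)$.

**Definition:** A strategy $x^*$ is *algorithmically optimal* if $x^*(N_m)\to x^*$ along some sequence of horizons $N_m\to\infty$.

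**Lemma 1:** If $x(m)\to x$, then $V_k^i(x(m);N)\to V_k^i(x;N)$ for all $i$ and $k\le N$.

**Proof:** Use downward induction on $k$, both sides being zero at $k=N$. For large $m$ the two strategies agree at $(k,i)$, so their values differ by
$$\sum_j p_k^{ij}(x_k)\,\big[V_{k+1}^j(x(m);N)-V_{k+1}^j(x;N)\big].$$
This tends to zero by bounded convergence. ∎

## 2. Ergodicity and Average Optimality

### 2.1 Weak Ergodicity

The *Hajnal coefficient* of a stochastic matrix $T=(t_{is})$ and the *span* of a bounded vector $h$ are

$$\tau(T)=\tfrac12\sup_{i,j}\sum_s|t_{is}-t_{js}|,\qquad \operatorname{sp}(h)=\sup h-\inf h.$$

Weak ergodicity of $x$ means that $\tau(T_k^n(x))\to0$ as $n\to\infty$, for every $k$. The link between $\tau$ and the span is classical (Dobrushin [1956]). We need only its most elementary form.

**Lemma 2:** For all $x\in X$ and $k\le n$,
$$\operatorname{sp}\big(T_k^n(x)R_n(x_n)\big)\le2\bar R\,\tau(T_k^n(x)).$$

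**Proof:** Writing $T$ and $R$ for the two factors, $(TR)^i-(TR)^j=\sum_s(t_{is}-t_{js})R^s\le2\bar R\,\tau(T)$. ∎

### 2.2 Assumptions

We list the hypotheses of BLS with their numbering.

1. For each $k\ge1$ there is $A_k<\infty$ with $\sum_{n\ge k}\tau(T_k^n(x))\le A_k$ for all $x\in X$, and $A_k/k\to0$.
2. Every action set is finite.
3. Rewards are bounded in absolute value by $\bar R$.
4. At each stage, each state has finitely many possible successors, uniformly over strategies.

Assumption (3) is already in force. We use Assumption (2) only in Section 3, and we never use Assumption (4).

Assumption (1) can hold although every one-step coefficient equals one. For example, let states 1 and 2 always move to state 1, and let all other states move to state 2. Then $A_k=2$ suffices. Arguments that multiply one-step coefficients therefore do not cover the next theorem.

### 2.3 Average Optimality

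**Theorem 3:** Under Assumptions (1) and (3), every algorithmically optimal strategy $x^*$ satisfies

$$V_0^i(x;k)\le V_0^i(x^*;k)+2\bar RA_k\qquad\text{for all }x\in X,\ i\ge1,\ k\ge1. \tag{2.1}$$

In particular, $x^*$ is average optimal.

**Proof:** Let $x^*(N_m)\to x^*$. For $N=N_m\ge k$, put $y=x^*(N)$ and $h=V_k(y;N)$. Let $z$ follow $x$ before stage $k$ and $y$ from stage $k$ onward. An average of the entries of $h$ lies between $\inf h$ and $\sup h$, so (1.1) and the optimality of $y$ give

$$V_0^i(x;k)+\inf h\ \le\ V_0^i(z;N)\ \le\ V_0^i(y;N)\ \le\ V_0^i(y;k)+\sup h. \tag{2.2}$$

Summing Lemma 2 over $k\le n<N$ gives $\sup h-\inf h\le2\bar RA_k$. Letting $m\to\infty$ now yields (2.1), by Lemma 1. Average optimality follows because $A_k/k\to0$. ∎

Theorem 3 contains Theorem 5 of BLS.

**Remark:** The condition $A_k/k\to0$ cannot be relaxed to $A_k\le k$. Consider a deterministic problem in which all states other than 2 behave as state 1. Stages 0 and 1 pay nothing and lead to state 1. For $j\ge1$, block $j$ consists of stages $2^j,\ldots,2^{j+1}-1$. Its first stage pays nothing and offers the choice of spending the rest of the block in state 1 or in state 2. Its last stage leads to state 1, so we may take $A_k=k$.

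State 1 pays nothing. In block $j$, state 2 pays $-1$ for $2^{j-1}-1$ stages and then $+1$ for $2^{j-1}$ stages. Finite horizon optima choose state 2 in each completed block, so algorithmic optima choose it in every block. Their total at horizon $3\cdot2^{j-1}$ is $j-2^{j-1}$, so their lower average reward is at most $-1/3$. Staying in state 1 earns zero.

## 3. The Cost Based Stopping Rule

### 3.1 Preliminary Results

In this section Assumptions (1) through (3) hold. Because the action sets are finite, backward induction produces a strategy that attains
$$V_k^{*j}(N)=\max_{x\in X}V_k^j(x;N)$$
for all $k\le N$ and all $j$ at once. As in the value iteration of BLS, the optima $x^*(N)$ are now taken to be of this kind. A diagonal argument shows that an algorithmic optimum exists.

For $N\ge k$ define

$$\epsilon_k(N)=\sup_{x\in X}\sum_{n\ge N}\tau(T_k^n(x)).$$

(The formula displayed in BLS also carries a reward factor. We read this as a misprint, since their estimates supply $\bar R$ separately.) Summing Lemma 2 gives

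$$\operatorname{sp}\big(V_1(x;M)-V_1(x;N)\big)\le2\bar R\,\epsilon_1(N),\qquad 1\le N\le M. \tag{3.1}$$

BLS treat the convergence of these tails to zero as part of Assumption (1). The next lemma shows that our wording of that assumption is enough.

**Lemma 4:** Under Assumption (1), for $N\ge2$,
$$\epsilon_1(N)\le\epsilon_2(N)\le \frac{A_2A_N}{N-1},$$
and the last expression tends to zero.

**Proof:** We first recall why $\tau(PQ)\le\tau(P)\tau(Q)$. Separating positive and negative parts, write the difference of two rows of $P$ as $c(\mu-\nu)$, where $\mu,\nu$ are probability vectors and $0\le c\le\tau(P)$. If $Q_s$ denotes row $s$ of $Q$, then $(\mu-\nu)Q=\sum_{s,t}\mu_s\nu_t(Q_s-Q_t)$ has $\ell^1$ norm at most $2\tau(Q)$, as required.

Since $\tau\le1$, we get $\tau(T_1^n)\le\tau(T_2^n)$, which gives the first inequality. Also $\tau(T_2^n)$ is nonincreasing in $n$, so $(N-1)\tau(T_2^N)\le A_2$. Finally, $\sum_{n\ge N}\tau(T_2^n)\le\tau(T_2^N)A_N$. ∎

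The main step is that (3.1) passes from a fixed strategy to the optimal values without loss.

**Lemma 5:** Under Assumptions (1) through (3), for $1\le N\le M$,
$$\operatorname{sp}\big(V_1^*(M)-V_1^*(N)\big)\le2\bar R\,\epsilon_1(N).$$

**Proof:** Put $d(x)=V_1(x;M)-V_1(x;N)$ and

$$F^j(t)=\max_{x\in X}\big[V_1^j(x;N)+t\,d^j(x)\big],\qquad0\le t\le1.$$

This is the optimal value for horizon $M$ when the rewards from stage $N$ onward are multiplied by $t$. By backward induction, one strategy $x^t$ attains it for all $j$.

Each $F^j$ is Lipschitz, being a maximum of affine functions with bounded slopes. The affine function belonging to $x^t$ touches $F^j$ from below at $t$. Hence $(F^j)'(t)=d^j(x^t)$ at every interior point of differentiability. For any states $j$ and $l$, (3.1) then gives

$$(F^j-F^l)'(t)=d^j(x^t)-d^l(x^t)\le2\bar R\,\epsilon_1(N)\quad\text{for almost every }t.$$

Integrate over $[0,1]$, noting that $F(0)=V_1^*(N)$ and $F(1)=V_1^*(M)$. ∎

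**Remark:** Lemma 5 replaces the recursion in Lemma 9 of BLS. That recursion multiplies an entrywise inequality by a difference of two probability vectors. Such a difference can have entries of both signs, so the step needs further justification. The issue does not arise above.

### 3.2 A Stopping Rule

Fix an initial state $i$. For an action $a$ at $(0,i)$, let $r(a)$ be its reward and $p(a)$ its row of transition probabilities. A bar over a value vector means that its first entry has been subtracted from every entry. Define

$$v(a;N)=r(a)+p(a)\bar V_1^*(N),\qquad g(a;N)=\max_b v(b;N)-v(a;N).$$

The action of $x^*(N)$ at $(0,i)$ maximizes $v(\,\cdot\,;N)$. Thus $g(a;N)$ is the quantity tested in Theorem 12 of BLS.

By Lemma 2, the entries of $\bar V_1(x;N)$ are bounded in absolute value by $2\bar RA_1$. By (3.1) and Lemma 4, they converge as $N\to\infty$, uniformly in $x$. Call the limit $\bar V_1(x)$. The last hypothesis of BLS can now be stated.

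**Assumption (5):** For some algorithmically optimal $x^*$, the function $v(a)=r(a)+p(a)\bar V_1(x^*)$ has exactly one maximizer.

Call $a$ algorithmically optimal if some algorithmically optimal strategy uses it at $(0,i)$.

**Theorem 6:** Under Assumptions (1), (2), (3) and (5), an action $a$ fails to be algorithmically optimal if and only if

$$g(a;N)>2\bar R\,\epsilon_2(N) \tag{3.2}$$

for some $N\ge2$. The "if" part does not require Assumption (5).

**Proof:** We prove both contrapositives.

*(if)* Let $a$ be algorithmically optimal and fix $N\ge2$. Then $a$ maximizes $v(\,\cdot\,;M)$ for some $M\ge N$. With $h=\bar V_1^*(M)-\bar V_1^*(N)$, every action $b$ satisfies

$$v(b;N)+\inf h\ \le\ v(b;M)\ \le\ v(a;M)\ \le\ v(a;N)+\sup h.$$

Subtracting constants does not change a span, so Lemmas 5 and 4 give $g(a;N)\le\operatorname{sp}(h)\le2\bar R\,\epsilon_2(N)$.

*(only if)* Suppose (3.2) never holds. Then $g(a;N)\to0$ by Lemma 4. Take $x^*$ from Assumption (5), with $x^*(N_m)\to x^*$. The functions $\bar V_1^j(\,\cdot\,;N)$ are continuous by Lemma 1 and converge uniformly, so

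$$\bar V_1^{*j}(N_m)=\bar V_1^j(x^*(N_m);N_m)\to\bar V_1^j(x^*)\quad\text{for each }j.$$

By bounded convergence, $v(b;N_m)\to v(b)$ for each of the finitely many actions $b$. Both $g(a;N_m)$ and $g(x_0^{*i};N_m)$ tend to zero, so both $a$ and $x_0^{*i}$ maximize $v$. Assumption (5) gives $a=x_0^{*i}$. ∎

### 3.3 Algorithm Statement

The algorithm of BLS starts with all actions at $(0,i)$. For $N=2,3,\ldots$ it discards those satisfying (3.2), and it stops when one action is left.

**Corollary 7:** Under Assumptions (1), (2), (3) and (5), the algorithm stops at a finite horizon with the algorithmically optimal action.

**Proof:** The proof of Theorem 6 shows that $x_0^{*i}$ is the only action that is never discarded. There are finitely many others. ∎

Assumption (4) still has a computational role, since it makes the work at each horizon finite.

## 4. Summary and Conclusions

With bounded rewards and Assumption (1), average optimality of algorithmic optima follows from the chain (2.2), the definition of $\tau$, and bounded convergence. The splice and the bound (2.1) are those of BLS. Their matching of transition matrices on reachable states and their three-matrix estimate are no longer needed, nor are the two finiteness assumptions.

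With finite action sets and Assumption (5), the same chain proves the stopping rule. Its one substantial further ingredient is Lemma 5, which carries an estimate for fixed strategies over to optimal values by a single integration.

## REFERENCES

Bean, J., J. B. Lasserre and R. Smith [1989], "Denumerable State Nonhomogeneous Markov Decision Processes," Technical Report 89-15, Department of Industrial and Operations Engineering, The University of Michigan. Journal version: **Journal of Mathematical Analysis and Applications**, Vol. 153 (1990), pp. 64-77. Our numbering and comments refer to the report.

Dobrushin, R. [1956], "Central Limit Theorem for Nonstationary Markov Chains I, II," **Theory of Probability and Its Applications**, Vol. 1, pp. 65-80 and 329-383.

Federgruen, A., P. Schweitzer and H. Tijms [1978], "Contraction Mappings Underlying Undiscounted Markov Decision Problems," **Journal of Mathematical Analysis and Applications**, Vol. 65, pp. 711-730.

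Gaubert, S. and Z. Qu [2013], "Dobrushin Ergodicity Coefficient for Markov Operators on Cones, and Beyond," arXiv:1302.5226.

Guo, X., Y. Huang and Y. Zhang [2024], "On Average Optimality for Non-Stationary Markov Decision Processes in Borel Spaces," **Mathematics of Operations Research**, doi:10.1287/moor.2023.0169.

Hopp, W., J. Bean and R. Smith [1987], "A New Optimality Criterion for Nonhomogeneous Markov Decision Processes," **Operations Research**, Vol. 35, pp. 875-883.

Milgrom, P. and I. Segal [2002], "Envelope Theorems for Arbitrary Choice Sets," **Econometrica**, Vol. 70, pp. 583-601.

Nussbaum, R. [1994], "Finsler Structures for the Part Metric and Hilbert's Projective Metric and Applications to Ordinary Differential Equations," **Differential and Integral Equations**, Vol. 7, pp. 1649-1707.

Stettner, Ł. [2025], "Long Run Control of Nonhomogeneous Markov Processes," arXiv:2506.15542.

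Wachs, A., I. Schochetman and R. Smith [2011], "Average Optimality in Nonhomogeneous Infinite Horizon Markov Decision Processes," **Mathematics of Operations Research**, Vol. 36, pp. 147-164.
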